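# The Computational Price of Differential Privacy in Community Detection for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The first edge differentially private (DP) mechanisms for community detection in stochastic block models (SBMs) obtained their best privacy guarantees at a high computational cost. Efficient mechanisms have since been found for many recovery problems, which raises the question of whether the conflict between privacy and computation is ever real. We show, under standard average-case conjectures, that it is real for the problem of deciding whether communities are present. There are symmetric SBMs in which this can be done efficiently, and can be done privately, but cannot be done efficiently and privately at once.

For constant average degree, we determine the exact optimal advantage of efficient $\epsilon$-DP tests, for every $\epsilon$ and everywhere below the Kesten–Stigum threshold, assuming only the Kesten–Stigum conjecture. With many communities, unrestricted mechanisms need a budget of order $1/n$, while efficient mechanisms need a constant budget. For constant edge density, we show under the partite planted clique conjecture that efficiency costs nothing above the Kesten–Stigum threshold and costs a polynomial factor in the budget below it. With polynomially more than $\sqrt n$ communities, we find the optimal efficient budget up to a factor $\sqrt{\log n}$ throughout the region where triangle counts detect.

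## 1 Introduction

The stochastic block model is the standard setting for studying the limits of community detection. Its $n$ vertices are split into $r$ hidden communities of size $K=n/r$. Two vertices are joined with probability $p$ if they share a community and with probability $q<p$ otherwise. We write $\Delta=p-q$. Spectral methods and semidefinite programming (SDP) find the communities when $(K\Delta)^2$ is large compared with the average degree. This boundary is the Kesten–Stigum (KS) threshold. When $r$ is large, the presence of communities can be detected well below it, by counting triangles.

Since edges are often sensitive, Seif, Nguyen, Vullikanti and Tandon (2022) studied the SBM under $(\epsilon,\delta)$-edge DP. They asked for the tradeoff among three quantities: the connectivity $(p,q)$, the privacy budget, and the running time. Their mechanisms with small budgets took quasi-polynomial or exponential time, and they left converse results open. To our knowledge, no converse for the SBM has so far involved all three quantities.

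| Regime | Efficient non-private test | Optimal budget, any running time | Optimal budget, polynomial time |
|---|---|---|---|
| Constant degree $d$, $\;2<K\Delta<\sqrt d$, $r$ a large constant | Triangles, error $O(1/r)$ | $1/n$ | $r^{-1/\gamma+o_r(1)}$, a constant |
| Constant density, $K\Delta\gg\sqrt n$ | SDP | $1/(nK\Delta)$ | $1/(nK\Delta)$ |
| Constant density, $K\Delta\ll\sqrt n\ll K^2\Delta^3$, $\;K\ll\sqrt n$ | Signed triangles | $1/(nK\Delta)$ | $1/(\sqrt nK^2\Delta^3)$, up to $\sqrt{\log n}$ |
| As above, but $K\gtrsim\sqrt n$ | Signed triangles | $1/(nK\Delta)$ | At least $n^{-o(1)}/(K\Delta)^3$ |

*Table 1: Order of the budget needed for detection. Here $\gamma=1-2\log(K\Delta)/\log d$. The computational lower bounds assume the conjectures of Section 2.1.*

### 1.1 Contributions

We prove such converses for *detection*: distinguishing the SBM from an Erdős–Rényi graph of the same density. They also apply to estimating $\Delta$, since an estimate with error below $\Delta/2$ gives a test.

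*1. The exact tradeoff at constant degree.* Below the KS threshold, the best advantage of an efficient $\epsilon$-DP test equals the value $V(\epsilon)$ of an explicit private testing problem for independent Poisson variables (Theorem 3.3). The assumption is qualitative and does not mention privacy. It says only that efficient tests cannot have vanishing error.

*2. A polynomial gap at constant density.* We give an efficient pure DP mechanism based on signed triangles (Theorem 3.5). We show that its budget is optimal up to $\sqrt{\log n}$ when $K$ is polynomially smaller than $\sqrt n$ (Corollary 3.7). On an open set of exponents this needs only the ordinary planted clique conjecture.

*3. The SBM is close to a pseudorandom graph.* The converse at constant density follows from a structural result (Theorem 3.6). Below the KS threshold, editing a polynomially small fraction of the $nK\Delta$ excess edges' worth of pairs makes the SBM computationally indistinguishable from an Erdős–Rényi graph, although the communities are still there.

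*Scope.* The computational lower bounds are conditional, and they concern detection rather than recovery of the labels. For $K\gg\sqrt n$ we prove a polynomial gap, but our upper and lower bounds differ by a factor of about $K/\sqrt n$. All proofs are in the Appendix.

### 1.2 Related Work

Chen et al. (2023) and Nguyen and Vullikanti (2024) gave polynomial-time private algorithms for exact recovery, and Cohen-Addad et al. (2026) reduced the running time further. Chen, Sridharan and Steurer (2026) achieved weak recovery of two communities with pure DP in polynomial time, for every fixed $\epsilon>0$ above the KS threshold. For node privacy, the exponential-time mechanism of Klopp and Zadik (2026) was followed by an efficient one (Marchis et al., 2026). Outside the SBM, computational costs of privacy are known for cryptographically constructed data (Ullman and Vadhan, 2011) and, through robustness, for sparse mean estimation (Georgiev and Hopkins, 2022).

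The closest work in technique is by Nagda and Raghavendra (2025), following Hirahara and Shimizu (2024). They used a noise operator to show that the planted clique conjecture makes low-degree tests optimal for planted clique. Lemma D.2 adapts their argument, and Lemma B.3 uses the same idea with only a constant amount of noise. Moitra and Wein (2025) found the optimal efficient error for the spiked Wigner model under a strengthened low-degree conjecture. The property in Lemma B.1 is called algorithmic contiguity by Li (2025).

Lemma D.1 is a variant of the reductions of Ma and Wu (2015), Brennan and Bresler (2020), and Bresler and Jiang (2023). Kothari et al. (2023) reduced planted clique to the recovery of disjoint cliques that leave a constant fraction of the vertices uncovered. Computationally quiet planting was studied by Bandeira et al. (2021). We also use cycle counts (Mossel et al., 2015), subgraph expansions (Janson, 1994), signed triangles (Bubeck et al., 2016), Marton's coupling (1986), and Lipschitz extensions (Blocki et al., 2013; Kasiviswanathan et al., 2013).

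## 2 Problem Statement & Preliminaries

Let $Q$ be the SBM with a uniformly random partition into $r$ communities of size $K$. Let $P=G(n,\bar p)$ with $\bar p=q+\Delta/r$. All parameters are public. We write $\mathbf A$ for the adjacency matrix and $\operatorname{dist}(G,G')$ for the number of pairs on which two graphs differ. We study two regimes.

- **Constant degree.** Here $r\ge2$ and $a>b>0$ are fixed, $p=a/n$ and $q=b/n$. Put $s=K\Delta=(a-b)/r$ and $d=b+s$, so that $\bar p=d/n$. The KS threshold is $s^2=d$.
- **Constant density.** Here $q\in(0,1)$ is fixed, $K=n^{\kappa+o(1)}$ and $\Delta=n^{-\beta+o(1)}$, with $0<2\beta<\kappa<1$. The KS threshold is $\kappa-\beta=1/2$.

**Definition 2.1 (Detection).** A test is identified with its acceptance probability $f(G)\in[0,1]$. Its *advantage* is $\mathbb E_Qf-\mathbb E_Pf$. It *succeeds* if the advantage tends to $1$.

**Definition 2.2 ($(\epsilon,\delta)$-edge DP).** A test is $(\epsilon,\delta)$-edge DP if, whenever $\operatorname{dist}(G,G')=1$,
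$$f(G)\le e^\epsilon f(G')+\delta,\qquad 1-f(G)\le e^\epsilon(1-f(G'))+\delta .$$
We write $\epsilon$-edge DP when $\delta=0$.

A test is *efficient* if it is computed by randomized circuits of polynomial size. Our efficient mechanisms are ordinary polynomial-time algorithms. We treat real arithmetic and sampling from continuous distributions as exact. In the reductions, polynomially many bits of precision suffice.

### 2.1 Prior results and conjectures without privacy

At constant degree with many communities, exhaustive search succeeds below the KS threshold (Banks et al., 2016). Efficient tests are believed not to succeed there (Decelle et al., 2011).

**Conjecture 2.3 (Kesten–Stigum).** At constant degree with $s^2<d$, the advantage of every efficient test has limit superior less than $1$.

**Conjecture 2.4 (Planted clique).** Fix $c>0$. Along every sequence with $N\to\infty$ and $t\le N^{1/2-c}$, efficient tests have advantage $o(1)$ between $G(N,1/2)$ and $G(N,1/2)$ with a clique planted on $t$ uniformly random vertices.

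**Conjecture 2.5 (Partite planted clique; Brennan and Bresler, 2020).** The same holds when the vertices are split into $t$ known parts of equal size and the clique has one uniformly random vertex in each part.

## 3 Main Results & Discussions

We first find the optimal budget with no limit on running time. We then treat efficient mechanisms in each regime.

### 3.1 Mechanisms with Unrestricted Running Time

We use the standard coupling bound for private tests (see Acharya et al., 2018).

**Lemma 3.1.** An $(\epsilon,\delta)$-edge DP test satisfies $|f(G)-f(G')|\le(\epsilon+\delta)\operatorname{dist}(G,G')$.

> **Algorithm 1: Noisy threshold**
> **Input:** a graph $G$, a statistic $F$ that one edge changes by at most $\Sigma$, and a threshold $\theta$.
> Accept if $F(G)+\operatorname{Lap}(\Sigma/\epsilon)>\theta$.

Algorithm 1 is $\epsilon$-edge DP. Taking $F$ to be the maximum likelihood objective gives the following benchmark.

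**Theorem 3.2.** Consider constant density, or constant degree with $s>2$ and $r\ge r_0(d,s)$. An $\epsilon$-edge DP test succeeds if $\epsilon\, nK\Delta\to\infty$. Every $(\epsilon,\delta)$-edge DP test has advantage at most $(\epsilon+\delta)nK\Delta$.

### 3.2 Efficient Mechanisms at Constant Degree

Let $X_\ell(G)$ be the number of $\ell$-cycles in $G$. Under $Q$, these counts converge to the law $\Pi_s$ of independent Poisson variables with means
$$\mu_\ell(s)=\frac{d^\ell+(r-1)s^\ell}{2\ell},\qquad \ell\ge3 .$$
Under $P$ they converge to $\Pi_0$.

Call $\phi:\mathbb N^{\{3,\dots,L\}}\to[0,1]$ *$\epsilon$-private* if changing one coordinate by one changes each of $\phi$ and $1-\phi$ by a factor of at most $e^\epsilon$. Define
$$V(\epsilon)=\sup\big\{\mathbb E_{\Pi_s}\phi-\mathbb E_{\Pi_0}\phi\;:\;L\ge3,\ \phi\text{ is }\epsilon\text{-private}\big\}.$$

To turn such a $\phi$ into a mechanism on all graphs, write $X=(X_3,\dots,X_L)$. Call a graph *separated* if its cycles of length at most $L$ are vertex-disjoint. Let $\Gamma(y)=\min\{e^\epsilon y,\,1-e^{-\epsilon}(1-y)\}$, and let $\Gamma^{(i)}$ be its $i$-th iterate.

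> **Algorithm 2: Cycle mechanism**
> **Input:** a graph $G$ and an $\epsilon$-private $\phi$ with values in $[\eta,1-\eta]$, where $\eta>0$.
> 1. Let $R$ be the least integer with $\Gamma^{(R)}(\eta)\ge1-\eta$.
> 2. For every separated $H$ with $\operatorname{dist}(G,H)\le R$, compute $\Gamma^{(\operatorname{dist}(G,H))}(\phi(X(H)))$.
> 3. Accept with probability equal to the minimum of these numbers and $1-\eta$.

**Theorem 3.3.** Consider constant degree with $s^2<d$, and fix $\epsilon>0$.

1. For every $v<V(\epsilon)$, an instance of Algorithm 2 is $\epsilon$-edge DP, runs in polynomial time, and has advantage at least $v$ for all large $n$.
2. Under Conjecture 2.3, every efficient $(\epsilon,o(1))$-edge DP test has advantage at most $V(\epsilon)+o(1)$.

**Corollary 3.4.** Let $1<s<\sqrt d$ and $\gamma=1-2\log s/\log d$. Then $V(\epsilon)\le C(d,s)\,r\epsilon^\gamma$. Conversely, $V(r^{-1/\gamma+c})\to1$ as $r\to\infty$, for every $c>0$. In particular, under Conjecture 2.3, every efficient $(o(1),o(1))$-edge DP test has advantage $o(1)$.

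For example, take $d=16$, $s=\sqrt8$ and $r$ a large constant. Counting triangles has error $O(1/r)$, and exhaustive search succeeds privately with any $\epsilon\gg1/n$. An efficient mechanism needs $\epsilon$ of order at least $r^{-4}$, however large the graph is.

*Main ideas behind the proof of Theorem 3.3.* The SBM is a noisy copy of a slightly stronger SBM that is still below the threshold. Under $P$, a test applied to a noisy copy is close to a function of tree counts and of the neighborhoods of short cycles. Conjecture 2.3 forces this approximation to hold under the stronger SBM too, because its failure could be recognized efficiently. Among these statistics, only the numbers of cycles distinguish the two models. One edge changes such a number by one, so edge privacy becomes privacy in the Poisson problem.

### 3.3 Efficient Mechanisms at Constant Density

Let $\mathbf W$ have entries $A_{uv}-\bar p$ off the diagonal and zeros on it. One edge can change the signed triangle count $\operatorname{tr}\mathbf W^3$ by order $n$. We replace it by a convex program that agrees with it on typical graphs. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the entrywise norm.

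> **Algorithm 3: Triangle mechanism**
> 1. Minimizing over symmetric $\mathbf Y$ with zero diagonal and $\|\mathbf Y\|\le3\sqrt n$, compute
> $$F(G)=\min_{\mathbf Y}\Big\{\operatorname{tr}\mathbf Y^3+9\sqrt n\operatorname{tr}\mathbf Y^2+10\sqrt{n\log n}\,\|\mathbf Y-\mathbf W\|_1\Big\}-9\sqrt n\operatorname{tr}\mathbf W^2 .$$
> 2. Run Algorithm 1 with $\Sigma=40\sqrt{n\log n}$ and $\theta=nK^2\Delta^3/2$.

**Theorem 3.5.** At constant density, a polynomial-time $\epsilon$-edge DP test succeeds in each of the following cases.

1. $\kappa-\beta>1/2$ and $\epsilon\, nK\Delta\to\infty$.
2. $\kappa-\beta<1/2<2\kappa-3\beta$ and $\epsilon\sqrt nK^2\Delta^3/\sqrt{\log n}\to\infty$.

The converse rests on the next theorem, which does not mention privacy.

**Theorem 3.6.** Consider constant density with $\kappa-\beta<1/2$, and fix $\eta>0$. Under Conjecture 2.5, one can couple $G\sim Q$ with a graph $G'$ so that
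$$\mathbb E\operatorname{dist}(G,G')=O\big(n+\sqrt nK^2\Delta^3+n^\eta K^3\Delta^3\big)$$
and every efficient test has advantage $O(n^{-4})$ between $G'$ and $P$. Under Conjecture 2.4, the same holds with the last term replaced by $n^\eta K^3\Delta$.

The bound under Conjecture 2.5 is polynomially smaller than $nK\Delta$ when $\eta$ is small. Applying Lemma 3.1 to the coupling gives the following.

**Corollary 3.7.** Let $\kappa-\beta<1/2<2\kappa-3\beta$. Every efficient $(\epsilon,\delta)$-edge DP test has advantage $o(1)$ in each of the following cases.

1. Conjecture 2.4 holds, $\kappa+2\beta<1/2$, and $(\epsilon+\delta)\sqrt nK^2\Delta^3\to0$.
2. Conjecture 2.5 holds, $\kappa<1/2$, and $(\epsilon+\delta)\sqrt nK^2\Delta^3\to0$.
3. Conjecture 2.5 holds, $\kappa\ge1/2$, and $(\epsilon+\delta)K^3\Delta^3\le n^{-c}$ for some $c>0$.

For example, let $K=n^{0.4}$ and $\Delta=n^{-0.02}$. Non-private detection is easy and the optimal budget is $n^{-1.38}$. Under the planted clique conjecture, the optimal efficient budget is $n^{-1.24+o(1)}$.

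*Main ideas behind the proof of Theorem 3.6.* A direct reduction from planted clique is impossible, because triangles distinguish $Q$ from $P$. We instead add one community at a time to a graph that is already pseudorandom. When the graph has $m$ vertices, efficient tests see the new community only through a constant-degree polynomial of norm $O((K\Delta/\sqrt m)^3)$. A sequential coupling cancels this polynomial with $O((K\Delta)^3/\sqrt m)$ edits, without knowing where the community is. The graph is then pseudorandom again. These costs sum to $O(\sqrt nK^2\Delta^3)$. The first few communities have too few vertices to hide among, so we erase them, which gives the last term.

## 4 Conclusion

Under standard conjectures, connectivity, privacy and running time obey a three-way tradeoff in the symmetric SBM. We determined it exactly at constant degree below the KS threshold. At constant density we determined it up to $\sqrt{\log n}$ when communities are polynomially smaller than $\sqrt n$ and triangles detect. In both cases, the evidence available to efficient tests can be removed with far fewer edits than the communities themselves.

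Several problems remain: a) removing the factor $K/\sqrt n$ for larger communities, where we expect Algorithm 3 to be optimal; b) intermediate densities, including logarithmic degree; c) node privacy; and d) whether privacy has a computational price for recovering the labels in any symmetric SBM.

## Appendix

The noise operator $\mathsf N_\rho$ keeps each pair with probability $\rho$ and otherwise resamples it from the Erdős–Rényi model under consideration. It is self-adjoint for that model and multiplies the degree-$i$ part of a function by $\rho^i$. Randomly relabeling the input of a test preserves its efficiency, privacy and advantage. We may therefore take tests to be *invariant* under relabeling.

We use two published inequalities.

**(H) Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). Let $g$ be a polynomial of degree at most $D$ in independent bits with means in $[c,1-c]$. Then $\|g\|_k\le C(c,D,k)\|g\|_2$ for every $k\ge2$. By the Paley–Zygmund inequality, $\Pr(|g|\ge\|g\|_2/2)\ge c'(c,D)>0$.

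**(R) Reverse hypercontractivity** (Mossel, Oleszkiewicz and Sen, 2013). For each $\tau\in(0,1)$ there is $\vartheta\in(0,1)$ with the following property. On any finite product space, let $\mathsf U$ resample each coordinate independently with probability $\tau$. Then $\mathbb E[(\mathsf Uf)^{-\vartheta}]\,\mathbb E[f^\vartheta]\le1$ for all $f\ge0$ with $\mathbb Ef>0$.

### A. Proofs of Lemma 3.1 and Theorem 3.2 (Unrestricted running time)

For neighboring graphs, $f(G')\ge e^{-\epsilon}(f(G)-\delta)\ge f(G)-\epsilon-\delta$. Summing along a path proves Lemma 3.1.

Given the partition, couple $Q$ and $P$ optimally on each pair. The expected distance is at most
$$\frac{nK}2\Delta+\frac{n^2}2\cdot\frac\Delta r=nK\Delta. \tag{1}$$
Together with Lemma 3.1, this proves the converse in Theorem 3.2.

For the mechanism, let $F(G)$ be the largest number of within-community edges over all balanced partitions. One edge changes $F$ by at most $1$, and there are at most $r^n$ partitions.

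At constant density, put $F_0=\bar p\,n(K-1)/2$. Hoeffding's inequality and a union bound give $F\le F_0+n\sqrt{K\log n}$ with high probability (w.h.p.) under $P$. Under $Q$, the true partition gives $F\ge F_0+nK\Delta/3$ w.h.p. Since $K\Delta^2\gg\log n$, the gap is $\Omega(nK\Delta)$.

At constant degree, fix $2<s_1<s$. Under $P$, each partition has a binomial count with mean at most $nd/(2r)$. Hence
$$P(F\ge ns_1/2)\le r^n\big(ed/(rs_1)\big)^{ns_1/2},$$
which tends to $0$ if $r$ is large. Under $Q$, we have $F\ge ns/2$ w.h.p., because $a/r>s$. The gap is $\Omega(n)$.

In both cases, Algorithm 1 succeeds with $\theta$ in the middle of the gap. ∎

### B. Proofs of Theorem 3.3 and Corollary 3.4 (Constant degree)

Fix $r$ and $d$, and write $Q_s$ for the SBM, so that $Q_0=P$. Call $s$ *admissible* if $0<s<\min\{d,\sqrt d\}$. The noise $\mathsf N_\rho$ carries $Q_s$ to $Q_{\rho s}$.

**Lemma B.1.** Assume Conjecture 2.3 and let $s$ be admissible. If $f$ is efficient and $\mathbb E_Pf\to0$ along a subsequence, then $\mathbb E_{Q_s}f\to0$ along it.

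*Proof.* Suppose that $f$ is invariant and $\mathbb E_{Q_s}f\ge c>0$ along a further subsequence. Choose an admissible $s'>s$, and put $\rho=s/s'$ and $h=\mathsf N_\rho f$. By invariance we may fix the partition, so that $Q_s$ and $Q_{s'}$ are product measures.

Let $\nu_e$ be the law of the pair $e$ under $Q_s$. For a constant $\tau>0$, the noise kernel on $e$ is at least $\tau\nu_e$ on either input. Write it as $\tau\nu_e+(1-\tau)\mathsf R_e$. The kernel $\mathsf R=\bigotimes_e\mathsf R_e$ then carries $Q_{s'}$ to $Q_s$. Moreover $h=\mathsf R\mathsf Uf$, where $\mathsf U$ resamples each pair from $Q_s$ with probability $\tau$. By Jensen's inequality and (R),
$$\mathbb E_{Q_{s'}}h^{-\vartheta}\le\mathbb E_{Q_s}(\mathsf Uf)^{-\vartheta}\le1/\mathbb E_{Q_s}f^\vartheta\le1/c .$$

Put $\theta=\max\{\sqrt{\mathbb E_Pf},1/n\}$. Then $Q_{s'}(h\le2\theta)\to0$ and $P(h\ge\theta)\to0$. Estimating $h$ by sampling gives an efficient test with advantage tending to $1$ at $s'$, a contradiction. ∎

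For a graph $H$ without isolated vertices, let $\tilde\chi_H$ be the sum of $\prod_e(A_e-d/n)$ over all copies of $H$ in the complete graph. Its squared norm in $L^2(P)$ has order $n^{v(H)-e(H)}$. Let $\chi_H$ be its normalization. Together with the constant $1$, the $\chi_H$ form an orthonormal basis of the invariant functions.

Let the vector $\Xi_D$ consist of:

- the values $\chi_T$, for all trees $T$ with at most $D$ edges;
- the numbers of copies in $G$ of all connected unicyclic graphs with at most $D$ edges.

**Lemma B.2.** Fix $D$.

(a) If $e(H)\le D$, then under $P$ the variable $\chi_H$ equals a polynomial in $\Xi_D$, of bounded degree and with bounded coefficients, plus a term that tends to $0$ in probability.

(b) Under each $Q_s$, including $s=0$, the vector $\Xi_D$ converges in law. In the limit, $(X_3,\dots,X_D)$ has law $\Pi_s$, and the conditional law of $\Xi_D$ given these counts does not depend on $s$.

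*Proof of (a).* We use induction on $v(H)$. Trees need no argument.

Suppose that a component $H_1$ of $H$ has more edges than vertices. Sum over the copies of $H_1$, bounding its factors in $L^1$ and the independent sum over the rest of $H$ in $L^2$. This gives $\mathbb E|\chi_H|=O(n^{(v(H_1)-e(H_1))/2})=o(1)$.

Suppose that $H$ is connected and unicyclic. Expand the product over its edges. A spanning subgraph obtained by deleting $i$ edges contributes a constant times $n^{-i}$ times its number of embeddings in $G$. It has exactly $i$ tree components, counting isolated vertices, and at most one unicyclic component. A tree $T$ has $(1+o_P(1))nd^{e(T)}$ embeddings, and overlaps between components are negligible. So $\chi_H$ is an affine function of the unicyclic counts, up to $o_P(1)$.

In the remaining case $H=H_1\sqcup H_2$, and every component has at most one cycle. We first show that $\chi_{H_1}$ has a bounded fourth moment; the same holds for $H_2$. Let $H_1$ have $t$ tree components. In the expansion of $\mathbb E\tilde\chi_{H_1}^4$, only unions $U$ that cover each of their edges at least twice contribute. Each such pattern contributes $O(n^{v(U)-e(U)})$. Every tree component of $U$ contains at least two tree components of the four copies, so $v(U)-e(U)\le2t$. This matches the normalization.

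Thus $\chi_{H_1}\chi_{H_2}$ is bounded in $L^2$ and has bounded coefficients in our basis. Disjoint copies contribute $\chi_H$, with a coefficient bounded away from zero. Overlapping copies contribute graphs with fewer vertices and no more edges. The induction hypothesis now gives (a).

*Proof of (b).* First expand a product of $m$ tree variables according to the union $U$ of the $m$ copies. Given the labels $\sigma$, put $J_{uv}=s(r\mathbf 1\{\sigma_u=\sigma_v\}-1)$. An edge covered once has expectation $J_{uv}/n$. An edge covered more than once has expectation $(d+J_{uv}+O(1/n))/n$.

Suppose that $t$ components of $U$ consist of a single copy, and mark two leaves in each. By Möbius inversion, the sum over injective placements of $U$ is a signed combination of unrestricted sums, indexed by partitions of $V(U)$. Since $\sum_vJ_{uv}=0$, a term vanishes if a marked leaf is alone in its block. The other partitions have at most $v(U)-t$ blocks. So the pattern contributes
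$$O(n^{v(U)-e(U)-t})=O(n^{(m-t)/2}).$$

The normalization has order $n^{-m/2}$. A pattern therefore survives only if every component is a tree made of exactly two copies. For such a pattern the labels may be treated as independent. An edge covered once then averages to zero, so the two copies must coincide. The surviving terms are the Wick pairings. Hence the $\chi_T$ converge in moments to independent standard Gaussians, for every $s$.

Next, classify the cycles of length at most $D$ by the isomorphism type of their unlabeled depth-$D$ neighborhoods. W.h.p. these neighborhoods are disjoint and unicyclic, since connected bounded-size subgraphs with two cycles have expected number $O(1/n)$. The expected number of $\ell$-cycles tends to $\mu_\ell(s)$, because the matrix of expected degrees between communities has eigenvalues $d,s,\dots,s$. Every vertex has asymptotically Poisson$(d)$ further neighbors, whatever its label. The joint factorial moments of the counts by type therefore converge to those of independent Poisson variables. Their means are $\mu_\ell(s)$ times the probability of the type when independent Poisson$(d)$ Galton–Watson trees are attached to the cycle.

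Finally, fix the partition and condition on finitely many specified neighborhoods. This changes only pairs that meet a bounded set of vertices. It changes $\tilde\chi_T$ by a variable with bounded moments, and so changes $\chi_T$ by $o(1)$ in every $L^k$. The mixed moments thus factor in the limit, and the Gaussian and Poisson limits are independent. The unicyclic counts are functions of the counts by type, and (b) follows. ∎

**Lemma B.3.** Assume Conjecture 2.3, let $s$ be admissible, and fix $\eta>0$. There is $L$ such that, for $X=(X_3,\dots,X_L)$ and every efficient $f$, the function $\phi_n(x)=\mathbb E_P[f\mid X=x]$ satisfies
$$\limsup_n|\mathbb E_{Q_s}f-\mathbb E_{\Pi_s}\phi_n|\le2\eta .$$
(Set $\phi_n(x)=0$ if $X=x$ is impossible.)

*Proof.* Take $f$ invariant. Choose an admissible $s'>s$, and put $\rho=s/s'$ and $h=\mathsf N_\rho f$, so that $\mathbb E_{Q_s}f=\mathbb E_{Q_{s'}}h$.

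**Step 1: approximating $h$.** The part of $h$ of degree above $D$ has norm at most $\rho^D$ in $L^2(P)$. Apply Lemma B.2(a) to the rest. Starting from any subsequence, pass to a further one along which the coefficients converge for every $D$. Clipping the limiting polynomials to $[0,1]$ gives continuous functions $h_D$ of $\Xi_D$ with $\limsup_n\mathbb E_P|h-h_D|\le\rho^D$. We claim that
$$\lim_{D\to\infty}\limsup_n\mathbb E_{Q_{s'}}|h-h_D|=0. \tag{2}$$

Under both models, the maximum degree is at most $\log n$ w.h.p. On such graphs, $\Xi_D$ can be computed in time $n^2(\log n)^{O(D)}$, by enumerating connected subgraphs and using inclusion–exclusion. So for large $n$ we can estimate $|h-h_D|$ with circuits of a polynomial size whose exponent does not depend on $D$. If (2) failed, letting $D$ grow slowly along a subsequence would contradict Lemma B.1 at $s'$.

**Step 2: changing measure.** Let $z_D$ be the density of $\Pi_{s'}$ with respect to $\Pi_0$ on the coordinates up to $D$. This is a martingale, and
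$$\mathbb E_{\Pi_0}z_D^2=\exp\sum_{\ell=3}^D\frac{(r-1)^2}{2\ell}\Big(\frac{s'^2}d\Big)^\ell$$
is bounded. So there are $L$ and a bounded function $u$ of the coordinates up to $L$ such that $\mathbb E_{\Pi_0}|z_D-u|\le\eta$ for all $D\ge L$.

By Lemma B.2(b), the limits of $\mathbb E_{Q_{s'}}h_D$ and $\mathbb E_P[u(X)h_D]$ differ by at most $\eta$. Let $D\to\infty$, and use (2) and self-adjointness. This gives
$$\limsup_n\big|\mathbb E_{Q_s}f-\mathbb E_P[f\cdot\mathsf N_\rho(u\circ X)]\big|\le\eta. \tag{3}$$

**Step 3: noise on cycle counts.** Let $\mathsf S_\rho$ thin coordinate $\ell$ with retention probability $\rho^\ell$ and add an independent Poisson variable of mean $(1-\rho^\ell)\mu_\ell(0)$. This kernel is reversible for $\Pi_0$, satisfies $\mathsf S_\rho^2=\mathsf S_{\rho^2}$, and carries $\Pi_{s'}$ to $\Pi_s$.

Take $G\sim P$ and a noisy copy of it. By factorial moments, the numbers of $\ell$-cycles in both graphs, in only the first, and in only the second are asymptotically independent Poisson variables. The first has mean $\rho^\ell\mu_\ell(0)$, and the other two have mean $(1-\rho^\ell)\mu_\ell(0)$. So the two count vectors are asymptotically related by $\mathsf S_\rho$. Expanding the square and using this fact for $\rho$ and $\rho^2$ gives
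$$\|\mathsf N_\rho(u\circ X)-(\mathsf S_\rho u)\circ X\|_{L^2(P)}\to0 .$$

The second expectation in (3) is therefore $\mathbb E_{\Pi_0}[\phi_n\,\mathsf S_\rho u]+o(1)$. Finally, $\mathsf S_\rho u$ is within $\eta$ in $L^1(\Pi_0)$ of $\mathsf S_\rho z_L$, which is the density of $\Pi_s$. ∎

**Proof of Theorem 3.3, part 2.** Fix $\eta$, take $L$ and $\phi_n$ from Lemma B.3, and pass to a subsequence along which $\phi_n\to\phi$ pointwise. Since $\mathbb E_Pf\to\mathbb E_{\Pi_0}\phi$ and $\eta$ is arbitrary, it suffices to show that $\phi$ is $\epsilon$-private.

Let $x'$ be $x$ with coordinate $\ell$ increased by one. Draw a graph from $P(\cdot\mid X=x')$, which is separated w.h.p. In that case, delete a uniformly random edge from among those on its $\ell$-cycles. With respect to $P(\cdot\mid X=x)$, the resulting graph $G$ has density
$$\frac{P(X=x)}{P(X=x')}\cdot\frac{\bar p}{1-\bar p}\cdot\frac{N(G)}{\ell(x_\ell+1)},$$
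where $N(G)$ counts the non-edges whose addition gives a separated graph with $X=x'$.

Up to $o_P(n)$, $N(G)$ is the number of paths with $\ell-1$ edges, so $N(G)=(1+o_P(1))nd^{\ell-1}/2$. The first ratio tends to $2\ell(x_\ell+1)/d^\ell$. Hence the density tends to $1$ in probability. The two conditional laws can therefore be coupled to differ in one edge w.h.p. Averaging Definition 2.2 over this coupling, with $\delta\to0$, shows that $\phi$ is $\epsilon$-private. ∎

**Proof of Theorem 3.3, part 1.** Choose an $\epsilon$-private $\phi$ with advantage above $v$. Capping each coordinate at a large constant makes $\phi$ a finite table. Then replace $\phi$ by $\eta+(1-2\eta)\phi$ for a small $\eta$. Both steps preserve privacy, and the advantage stays above $v$.

A test is $\epsilon$-edge DP exactly when $f(G)\le\Gamma(f(G'))$ for all ordered pairs of neighbors. The map $\Gamma$ is increasing and $\Gamma(y)\ge y$. By the choice of $R$, the minimum in Algorithm 2 is unchanged if $H$ ranges over all separated graphs. Privacy then follows from the triangle inequality.

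In a separated graph, each edge lies on at most one cycle of length at most $L$. So $\|X(G)-X(H)\|_1\le\operatorname{dist}(G,H)$ when both graphs are separated. Consequently $f(G)=\phi(X(G))$ for separated $G$, and the advantage converges to that of $\phi$. The running time is $n^{O(R+L)}$. ∎

**Proof of Corollary 3.4.** We may assume $\epsilon<1$. Choose $L$ with $d^{L/2}\le1/\epsilon<d^{(L+1)/2}$.

Couple the coordinates $\ell\le L$ of $\Pi_s$ and $\Pi_0$ monotonically. Changing these coordinates changes the mean of an $\epsilon$-private function by at most $\epsilon r\sum_{\ell\le L}s^\ell\le Cr\epsilon^\gamma$. On the other coordinates, the relative entropy is at most $r^2\sum_{\ell>L}(s^2/d)^\ell\le Cr^2\epsilon^{2\gamma}$. Pinsker's inequality gives the upper bound.

For the converse, take $\epsilon=r^{-1/\gamma+c}$ with $c$ small, and threshold $X_L+\operatorname{Lap}(1/\epsilon)$. The two means differ by $m=(r-1)s^L/(2L)=\Omega(r^{c\gamma}/(\epsilon\log r))$. Both variances are $O(\epsilon^{-2}+m)=o(m^2)$, so the advantage tends to $1$.

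The last assertion follows by applying Theorem 3.3 with arbitrarily small fixed $\epsilon$. ∎

### C. Proof of Theorem 3.5 (Mechanisms at constant density)

We use the standard bound $\|\mathbf W-\mathbb E\mathbf W\|\le2\sqrt n$ w.h.p., where expectations are conditional on the partition. The convex programs are solved deterministically to additive error $1$, which adds at most $2$ to the sensitivity.

**Part 1.** Let $F(G)=\max\{\langle\mathbf W,\mathbf Z\rangle:\mathbf Z\succeq0,\ Z_{uu}=1\}$. Its sensitivity is at most $2$. Under $P$, we have $F\le2n^{3/2}$ w.h.p. Under $Q$, the same-community indicator matrix gives $F\ge nK\Delta/2\gg n^{3/2}$ w.h.p. Algorithm 1 therefore succeeds.

**Part 2.** The function $y^3+9\sqrt n\,y^2$ is convex for $|y|\le3\sqrt n$. So $\Psi(\mathbf Y)=\operatorname{tr}\mathbf Y^3+9\sqrt n\operatorname{tr}\mathbf Y^2$ is convex on the feasible set, and Algorithm 3 runs in polynomial time. One edge changes $F$ by at most $20\sqrt{n\log n}+18\sqrt n$, which proves privacy.

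Under $Q$, the matrix $\mathbf M=\mathbb E\mathbf W$ has $r-1$ eigenvalues equal to $\Delta(K-1+1/r)$. Its other eigenvalues equal $-\Delta(1-1/r)$, and its rows have squared norm at most $K\Delta^2$. Under $P$ we have $\mathbf M=0$.

Since $K\Delta=o(\sqrt n)$, under either model $\mathbf W$ is feasible w.h.p. By Hoeffding's inequality, w.h.p.
$$|(\mathbf W^2)_{uv}|\le K\Delta^2+3\sqrt{n\log n}\qquad\text{for all }u\ne v .$$
The off-diagonal entries of $\nabla\Psi(\mathbf W)=3\mathbf W^2+18\sqrt n\,\mathbf W$ are then at most $10\sqrt{n\log n}$ in absolute value. By convexity, $\mathbf Y=\mathbf W$ is a minimizer, and $F=\operatorname{tr}\mathbf W^3$.

This statistic has mean $0$ under $P$ and mean $\operatorname{tr}\mathbf M^3=(1+o(1))nK^2\Delta^3$ under $Q$. Expanding it in the independent centered edges bounds its variance by
$$O(n^3+n\|\mathbf M\|_F^2+\|\mathbf M^2\|_F^2)=O(n^3).$$
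By hypothesis, both $n^{3/2}$ and $\Sigma/\epsilon$ are $o(nK^2\Delta^3)$. ∎

### D. Proof of Theorem 3.6 (The SBM is close to a pseudorandom graph)

We prove the theorem with $5\eta$ in place of $\eta$, for $0<\eta<\beta/3$. Put $\rho=n^{-\eta}$ and $D=\lceil5/\eta\rceil$. Set
$$j_0=\lceil n^{5\eta}K\Delta^2\rceil\ \text{ under Conjecture 2.5},\qquad j_0=\lceil n^{5\eta}K\rceil\ \text{ under Conjecture 2.4}.$$
If $j_0\ge r$, the coupling (1) already proves the theorem. Otherwise consider $j_0<j\le r$, and put
$$m=jK,\qquad p_j=q+\Delta/j,\qquad P_j=G(m,p_j).$$
All estimates below are uniform in $j$ and over circuits of any fixed polynomial size. Indeed, a failure of uniformity would give a sequence of counterexamples.

Take a graph from $P_{j-1}$ and attach a new community $S$, with density $p$ inside $S$ and density $q$ to the old vertices. The edges are then independent with means $p_j+\tilde M_{uv}$, where
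$$\tilde M_{uv}=\frac j{j-1}\Delta\,w_uw_v\quad(u\ne v),\qquad w=\mathbf 1_S-\tfrac1j\mathbf 1 .$$
We replace $\tilde M$ by a symmetric matrix $M$ with zero diagonal and
$$M\mathbf 1=0,\qquad|M_{uv}|\le|\tilde M_{uv}|,\qquad\|M-\tilde M\|_1=O(K). \tag{4}$$

*Under Conjecture 2.5,* let $k=\lfloor n^{-2\eta}/\Delta\rfloor$ and $t=\lfloor K/k\rfloor$. Partition the vertices into $V_1,\dots,V_t$ with $|V_i\cap S|=k_i\in[k,2k]$ and $|V_i|=jk_i$. Obtain $M$ by setting $\tilde M$ to zero within each part. The vector $w$ sums to zero on each part, and $\|M-\tilde M\|_1\le2\Delta\sum_i(2k_i)^2=O(K)$. So (4) holds.

*Under Conjecture 2.4,* give $M$ the values
$$\frac{\Delta(j-1)}j,\qquad-\frac\Delta j\cdot\frac{K-1}K,\qquad\frac\Delta j\cdot\frac{K-1}{m-K-1}$$
on pairs with two, one and no endpoints in $S$, respectively. Direct calculation gives (4).

Let $Q_j$ be the law of a graph with independent edges of means $p_j+M_{uv}$, relabeled uniformly at random. Define $Q_j^+$ in the same way with $M/\rho$ in place of $M$.

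**Lemma D.1.** Efficient tests have advantage $o(1)$ between $Q_j^+$ and $P_j$.

*Proof.* We first construct a linear map $\mathcal T$ of Euclidean operator norm at most $1$. It will send the edge indicator of every possible planted clique to a relabeling of $cM$, where
$$c=\Omega(n^{2\eta}/\log n),\qquad|cM_{uv}|\le1 .$$

Under Conjecture 2.4, use a clique of size $K$ on $m\ge K^2n^{5\eta}$ vertices. Let $\mathcal T$ be the orthogonal projection onto the edge weightings with zero row sums. By symmetry, it sends the indicator of the pairs in $S$ to a multiple $cM$. The multiple is the inner product of that indicator with $M$, divided by $\|M\|_F^2$. Hence $c=\Theta(1/\Delta)$ and $|cM_{uv}|\le1$.

Under Conjecture 2.5, use $t$ parts of size $jk$. Then $m/2\le N\le m$ and $t^2\le4n^{4\eta}K^2\Delta^2\le8n^{-\eta}N$, so the conjecture applies. Identify $V_i$ with a cyclic group. By Hoeffding's inequality for sampling without replacement, some $k_i$-subset $T_i\subset V_i$ has all nontrivial Fourier coefficients of squared modulus at most $B=Ck\log n$.

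Let $U_i$ have columns $\mathbf 1_{T_i+x}-\frac1j\mathbf 1$ for $x=1,\dots,jk$. It is a submatrix of a circulant matrix, so $\|U_i\|^2\le B$. Let $\mathcal T$ send the block $Y$ between parts $i<i'$ to $U_iYU_{i'}^{\top}/B$, and output zero within parts. This map has the required properties, with $c=(j-1)/(j\Delta B)$.

Now let $\mu=1/\log n$, and let $\varphi$ be the standard normal density. Transform the planted clique instance as follows.

1. Replace each edge by an $N(\mu,1)$ variable. Replace each non-edge by a variable with density proportional to $(2\varphi(y)-\varphi(y-\mu))_+$. Up to total variation $n^{-\omega(1)}$, the result is standard Gaussian noise, plus $\mu$ times the clique indicator in the planted case.
2. Apply $\mathcal T$ and add independent Gaussian noise of covariance $I-\mathcal T\mathcal T^{\top}$. The result $Y$ is standard Gaussian noise, plus a relabeling of $\mu cM$ in the planted case.
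3. Clip each $Y_{uv}$ to $[-\log n,\log n]$. Include the pair $uv$ with probability $p_j+Y_{uv}/(\rho\mu c)$, which lies in $[0,1]$ for large $n$. Relabel at random.

Up to total variation $n^{-\omega(1)}$, the output has law $P_j$ in the null case and $Q_j^+$ in the planted case. ∎

Let $\Lambda$ be the orthogonal projection of $dQ_j/dP_j$ in $L^2(P_j)$ onto the polynomials of degree at most $D$.

**Lemma D.2.** For every efficient $f$ and all large $n$, $\;|\mathbb E_{Q_j}f-\mathbb E_{P_j}[\Lambda f]|\le\rho^D$.

*Proof.* Take $f$ invariant, and let $f^{\le D}$ be its projection onto degree at most $D$ in $L^2(P_j)$. Put $g=\mathsf N_\rho(f-f^{\le D})$. Then $\|g\|_{L^2(P_j)}\le\rho^{D+1}$, and the difference to be bounded is $\xi=\mathbb E_{Q_j^+}g$.

By invariance, we may drop the relabeling and treat $Q_j$ and $Q_j^+$ as product measures. We have
$$\mathsf N_\rho(A_e-p_j-M_e)=\rho(A_e-p_j-M_e/\rho).$$
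So $\mathsf N_\rho$ sends each orthonormal Fourier character of degree $i$ for $Q_j$ to the corresponding character for $Q_j^+$, multiplied by at most $(2\rho)^i$. Also, $\mathsf N_\rho f^{\le D}$ has degree at most $D$. Under $Q_j^+$, therefore, $g$ is a polynomial of degree at most $D$ with mean $\xi$, plus a remainder of norm at most $(2\rho)^{D+1}$.

Suppose that $|\xi|>\rho^D$ infinitely often. By (H), $|g|\ge\rho^D/3$ with probability bounded away from zero under $Q_j^+$. Under $P_j$, we have $|g|\le\rho^D/4$ w.h.p. A polynomial-size circuit can estimate $g$ within $\rho^{D+1}$, by sampling $\mathsf N_\rho f$ and storing the coefficients of $f^{\le D}$. This contradicts Lemma D.1. ∎

**Lemma D.3.** $\|\Lambda-1\|_{L^2(P_j)}=O\big((K\Delta/\sqrt m)^3\big)$.

*Proof.* For a loopless multigraph $H$ without isolated vertices, let $I(H)$ be the sum of $\prod_{uv\in E(H)}M_{\pi(u)\pi(v)}$ over all injections $\pi:V(H)\to[m]$. By Parseval's identity,
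$$\|\Lambda-1\|_2^2\le C\sum_HI(H)^2/m^{v(H)},$$
where $H$ ranges over the isomorphism classes of simple graphs with between $1$ and $D$ edges.

We show by induction on $v(H)$ that $I(H)=O((K\Delta)^{v(H)})$ for all such multigraphs with at most $D$ edges. By (4), $|w_u|\le1$ and $\|w\|_1\le2K$, we always have $I(H)=O(\Delta^{e(H)}K^{v(H)})$. This suffices if all degrees are at least two, since then $e(H)\ge v(H)$.

Otherwise, let $x$ be a leaf with neighbor $y$. Summing over the image of $x$ and using $M\mathbf 1=0$ gives $I(H)=-\sum_{z\ne x,y}I(H_z)$, where $H_z$ identifies $x$ with $z$. Each $H_z$ has fewer vertices, and $K\Delta\ge1$, which completes the induction.

A single edge has $I(H)=0$, and every other simple graph in the sum has at least three vertices. Since $K\Delta/\sqrt m\le n^{-\eta}$, the lemma follows. ∎

**Lemma D.4.** There is a randomized map $\mathcal C_j$, of circuit size $n^{O(D)}$, with the following two properties for $H\sim Q_j$. Efficient tests have advantage at most $2\rho^D$ between $\mathcal C_j(H)$ and $P_j$. Moreover,
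$$\mathbb E\operatorname{dist}(H,\mathcal C_j(H))=O\big((K\Delta)^3/\sqrt m+1\big).$$

*Proof.* List the edge indicators as $x_1,\dots,x_N$, where now $N=\binom m2$. Put $\Lambda_i=\mathbb E_{P_j}[\Lambda\mid x_1,\dots,x_i]$. These are explicit polynomials of degree at most $D$.

Stop at the first $i$ for which one of the two possible values of $\Lambda_{i+1}$ lies outside $[1/2,3/2]$, or at $N$ if there is no such $i$. Let $\tilde\Lambda$ be the stopped value. It is the density of a probability measure $\tilde Q$ with respect to $P_j$, and
$$\mathrm{KL}(\tilde Q\|P_j)\le\|\tilde\Lambda-1\|_2^2\le\|\Lambda-1\|_2^2 .$$

The probability of stopping early is at most $C\sum_iP_j(|\Lambda_i-1|>1/2)$. This is $n^{-\omega(1)}$, by (H) and Lemma D.3. By Cauchy–Schwarz, $\mathbb E_{P_j}|\Lambda-\tilde\Lambda|=n^{-\omega(1)}$. Lemma D.2 now shows that efficient tests have advantage at most $2\rho^D$ between $Q_j$ and $\tilde Q$.

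The conditional mean $\theta_i=\tilde Q(x_i=1\mid x_1,\dots,x_{i-1})$ is efficiently computable. Let $\mathcal C_j$ draw its output bit $y_i$, given $x_i$, from the optimal coupling of $\operatorname{Bern}(\theta_i)$ with $\operatorname{Bern}(p_j)$. On input from $\tilde Q$, the output has law exactly $P_j$. By Pinsker's inequality and the chain rule, the expected number of edits is then
$$\sum_i\mathbb E|\theta_i-p_j|\le\sqrt{N\,\mathrm{KL}(\tilde Q\|P_j)/2}=O\big((K\Delta)^3/\sqrt m\big).$$

An efficient test of the output is an efficient test of the input. So is accepting with probability equal to the number of edits divided by $n^2$. Both conclusions therefore transfer from $\tilde Q$ to $Q_j$. ∎

**Completing the proof.** Define a randomized map $\Phi_j$ on graphs with $(j-1)K$ vertices.

1. Attach a new community, with density $p$ inside it and $q$ to the old vertices.
2. Apply to each pair the channel that turns $\operatorname{Bern}(p_j+\tilde M_e)$ into $\operatorname{Bern}(p_j+M_e)$ by optimal coupling. It flips the pair with probability $O(|M_e-\tilde M_e|)$ on either input. By (4), this makes $O(K)$ edits in expectation.
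3. Relabel the vertices uniformly at random, and apply $\mathcal C_j$.

If the input has law $P_{j-1}$, the graph given to $\mathcal C_j$ has law exactly $Q_j$.

Let $G_{j_0}$ be an SBM with $j_0$ communities of size $K$ and probabilities $p,q$. By (1), it can be coupled with $G'_{j_0}\sim P_{j_0}$ at expected distance at most $j_0K^2\Delta$. For $j>j_0$, put $G'_j=\Phi_j(G'_{j-1})$. Obtain $G_j$ from $G_{j-1}$ by attaching the same new edges and applying the same relabeling, with no edits. Then $G_r\sim Q$.

Let $f$ be an efficient test on $jK$ vertices. The difference $\mathbb Ef(G'_j)-\mathbb E_{P_j}f$ telescopes over $j_0<i\le j$. Its $i$-th term is the advantage of $f\circ\Phi_j\circ\dots\circ\Phi_{i+1}$ between $\Phi_i(P_{i-1})$ and $P_i$. These tests share one polynomial size bound, so Lemma D.4 gives
$$|\mathbb Ef(G'_j)-\mathbb E_{P_j}f|\le2n\rho^D\le2n^{-4}. \tag{5}$$
For $j=r$, this is the required indistinguishability, since $P_r=P$.

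It remains to count the edits. Apply (5), at index $j-1$, to the test that accepts with probability equal to the number of edits made by $\Phi_j$ divided by $n^2$. The expected number of edits on input $G'_{j-1}$ is thus within $2n^{-2}$ of its value on input from $P_{j-1}$. Hence
$$\mathbb E\operatorname{dist}(G_r,G'_r)\le j_0K^2\Delta+C\sum_{j\le r}\Big(K+\frac{(K\Delta)^3}{\sqrt{jK}}\Big)=O\big(j_0K^2\Delta+n+\sqrt nK^2\Delta^3\big).$$
Substituting the two values of $j_0$ proves Theorem 3.6. ∎
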